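# Hard-Example Selection Inverts Convex Learners: Dimension-Free Thresholds and Fitted Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on the highest-loss examples of a Gaussian mixture can be worse than chance. An explicit critical fraction $p^*(r)$, depending on the signal-to-noise ratio $r$, is known for this effect. Its finite-sample proof covers one learner in one dimension with a perfectly aligned score. We prove that the same threshold governs a broad class of ridge-penalized convex learners, including logistic regression and support vector machines, in every dimension and at every penalty. At distance $\epsilon$ from the threshold, $O(\epsilon^{-2}\log(1/\delta))$ retained examples suffice, even when the dimension is far larger than the sample. For a score with alignment $c<1$, all these learners are worse than chance below $p^*(r/c)$ and better than chance above $p^*(rc)$. Neither boundary can be improved. When the score is the mean classifier fitted on the same $N$ examples in dimension $d$, a single threshold returns, at $p^*(\sqrt{r^2+d/N})$.

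## 1 Introduction

A common way to shrink a training set is to keep the examples that a reference predictor finds hardest (Paul et al., 2021). At small retained fractions this can be much worse than sampling at random. Anonymous (2026) gives an exact account of the failure in a Gaussian mixture. Theorem 1 of that paper shows that, in one dimension, the nearest-mean classifier reverses its sign once the retained fraction falls below an explicit value $p^*(r)$.

That paper identifies three limits of its analysis. The finite-sample bound does not cover unrestricted fitting in higher dimensions. Logistic regression is treated only at the population level with an aligned score, and a numerical example shows that it can disagree with the nearest-mean rule under misalignment. A score fitted on the training sample is excluded. We ask how much of the threshold belongs to the selection rule, and how much to the learner and the dimension.

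A consistency argument would need more examples than dimensions, and it would deteriorate as the penalty vanishes. We study the sign of the signal coefficient directly. It equals the sign of a weighted average of the signal coordinates, with weights from a fit that omits those coordinates. We show that these weights are spread over the sample in every dimension. Under misalignment they are correlated with the signal, but we can determine the direction of the resulting bias.

Our contributions are:

- A finite-sample inversion theorem for convex learners and misaligned scores. Its constants depend on neither the dimension nor the penalty (Theorem 1).
- The exact range of fractions in which the side of chance depends on the learner, with a comparison of each smooth learner to the nearest-mean rule (Theorem 2).
- An explicit, learner-independent threshold for a score fitted on the same sample in proportional dimension (Theorem 3).

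## 2 Related Work

**Theory of score-based selection.** The closest work is Anonymous (2026). We take from it the model, the function $p^*$, and the device of conditioning on an order statistic. It also derives the population boundary $p^*(r/c)$ for the nearest-mean rule. Sorscher et al. (2022) find by a replica calculation that hard examples hurt a perceptron when data are scarce, and Ayed & Hayou (2023) prove inconsistency results for score-based pruning. Exact proportional asymptotics are known for surrogate-based selection (Kolossov et al., 2024) and for curated ridge regression (Dohmatob et al., 2025). Cui & Lu (2026) characterize two successive fits on one sample through self-consistent equations. These characterizations treat a specified loss and penalty. We know of no earlier result that locates the chance boundary uniformly over losses, penalties and dimensions.

**Signs and dual weights.** Owen & Roediger (2014) show that a univariate logistic slope has the sign of the difference of class means. Our Lemma 1 is an elementary relative of that fact. Deleting a column and exploiting rotational invariance are standard in high-dimensional regression (El Karoui et al., 2013; Sur & Candès, 2019). Hsu et al. (2021) show that every example becomes a support vector in sufficiently high dimension. Our Lemma 2 gives a different form of spreading, valid in all dimensions.

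**Borrowed techniques.** Lemma 2 combines the small-ball method (Mendelson, 2015) with the block decomposition of Candès et al. (2006). Lemma 3 is in the spirit of one-sided bounds for convex functions (Paouris & Valettas, 2018), and it uses a hazard-rate expansion resembling that of Efron & Johnstone (1990). Theorem 2(a) applies Stein's identity on a half-space.

## 3 Setup

The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,I_d)$, where $\mu=ru$, $r>0$ and $\|u\|=1$. For $N$ independent examples put $Z_i=y_ix_i$. These vectors are $\mathcal N(\mu,I_d)$ and independent of the labels.

Given a unit vector $v$, top-loss selection keeps the set $S$ of the $m=pN$ examples with smallest $\langle v,Z_i\rangle$. Except in Theorem 3, $v$ is fixed, with $c=\langle v,u\rangle\in(0,1]$ and $s=\sqrt{1-c^2}$. Write
$$\lambda(z)=\phi(z)/\Phi(z),\qquad \beta_p=\lambda(\Phi^{-1}(p)).$$
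The map $p\mapsto\beta_p$ decreases from $\infty$ to $0$, and $p^*$ denotes its inverse. In particular $p^*(r/c)\le p^*(r)\le p^*(rc)$.

For a penalty $\tau>0$, the learner computes the minimizer $(\hat w,\hat b)$ of
$$\frac1m\sum_{i\in S}\ell\big(\langle w,Z_i\rangle+by_i\big)+\frac\tau2\big(\|w\|^2+b^2\big).\tag{1}$$
All results also hold with $b$ fixed at zero.

We call $\ell$ **$L$-admissible** if it is convex, nonincreasing and continuously differentiable, and $\psi=-\ell'$ satisfies $\psi(0)>0$ and
$$\psi(-at)\le La\,\psi(-t)\qquad(a\ge1,\ t>0).\tag{2}$$
The logistic loss has $L=2$. The squared hinge, the Huberized hinge and the linear loss $\ell(t)=-t$ have $L=1$. At the population level the linear loss gives the nearest-mean rule.

Almost surely $\hat w\ne0$ (Appendix A). Let $\hat\rho=\langle\hat w,u\rangle/\|\hat w\|$. The clean risk of $\operatorname{sign}(\langle\hat w,x\rangle+\hat b)$ is
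$$R=\tfrac12\Phi\big(-r\hat\rho-\hat b/\|\hat w\|\big)+\tfrac12\Phi\big(-r\hat\rho+\hat b/\|\hat w\|\big).\tag{3}$$
Thus $R>1/2$ exactly when $\hat\rho<0$. Without an intercept, $R=\Phi(-r\hat\rho)$. The Bayes risk is $R^*=\Phi(-r)$.

## 4 Top-Loss Selection Inverts Convex Learners in Every Dimension

**Theorem 1** (Dimension-free phase transition). *Fix $r>0$, $c\in(0,1]$, $L\ge1$ and $p_0\in(0,1/2)$. There is a constant $C=C(r,c,L,p_0)$ with the following property. Take any $d\ge1$, any $L$-admissible loss, any $\tau>0$, any $p\in[p_0,1-p_0]$ and any $\epsilon,\delta\in(0,1)$. Suppose that*
$$m\ge C\epsilon^{-2}\log(2/\delta),\qquad\text{and put}\qquad \eta=\frac{\epsilon^4}{C}\sqrt{\frac m{m+d}}.$$

- *(a) **Inversion.** If $p\le p^*(r/c)-\epsilon$, then with probability at least $1-\delta$ we have $\hat\rho\le-\eta$, and hence $R>1/2$.*
- *(b) **Recovery.** If $p\ge p^*(rc)+\epsilon$, then with probability at least $1-\delta$ we have $\hat\rho\ge\eta$, and hence $R<1/2$.*
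- *(c) **Aligned score.** If $c=1$, both boundaries equal $p^*(r)$. The conclusions $R>1/2$ and $R<1/2$ then hold for all $p\in(0,1)$ and $r>0$, with $C$ depending only on $L$.*

The aligned case shows the mechanism. Fit the learner without the signal coordinates $X_i=\langle u,Z_i\rangle$. Let $\omega_i$ be the values of $\psi$ at the fitted margins, normalized to sum to one. Convexity gives
$$\operatorname{sign}\hat\rho=\operatorname{sign}\sum_{i\in S}\omega_iX_i .$$
The weights are independent of the $X_i$, and we prove that $\|\omega\|=O(m^{-1/2})$. The sum is therefore $r-\beta_p+O_p(m^{-1/2})$, whatever the learner or dimension.

For $c<1$ this independence fails. A one-sided inequality shows that the weights then favor examples with a low signal coordinate. A rotation argument converts the sign into an angle. Appendix A gives the proof.

**Remark 1** (Optimality). *For $c=1$, small $\epsilon$ and $p=p^*(r)-\epsilon$, every admissible learner fails to invert with probability at least $\Phi(-C_r\epsilon\sqrt N)$ once $m\ge C(L)\epsilon^{-2}$. The order $\epsilon^{-2}\log(1/\delta)$ is therefore optimal. The factor $\sqrt{m/(m+d)}$ also has the optimal order. Monotonicity of the loss cannot be dropped, since unpenalized least squares at $d=m$ has no threshold.*

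**Remark 2** (Further learners). *Without an intercept, Theorem 1 also holds for the hinge loss. It holds for the hard-margin support vector machine if failures are counted only on separable samples. Part (c) holds for the nearest-mean rule in every dimension. If $d/m$ is bounded below, condition (2) is unnecessary and $C$ depends on that bound instead of $L$. This covers the exponential loss.*

Both remarks are proved in Appendix D.

**Between the two boundaries the learner decides the outcome.** For $c<1$, Theorem 1 leaves an interval of fractions uncovered. The next result shows that no learner-independent statement can cover any point of it. Let $w^*$ minimize the population version of (1), in which $Z$ is conditioned on $\langle v,Z-\mu\rangle\le\Phi^{-1}(p)$. The population intercept is zero by symmetry.

**Theorem 2** (The learner-dependent range). *Fix $p\in(0,1)$. In (a) and (b), also fix $\tau>0$ and an admissible loss with bounded continuous second derivative.*

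- *(a) **Comparison.** The vector $w^*$ is a positive multiple of $\mu-\beta_\ell v$ for some $\beta_\ell\ge0$. We have $\beta_\ell\ge\beta_p$ if $p<p^*(rc)$, and $\beta_\ell\le\beta_p$ if $p>p^*(rc)$. For $c<1$, the risk of $w^*$ is at least the nearest-mean risk in the first case and at most that risk in the second.*
- *(b) **Risk limit.** If $d=o(m)$, then $\|(\hat w,\hat b)-(w^*,0)\|=O_p(\sqrt{d/m})$. For $c=1$, the risk is $1-R^*+O_p(d/m)$ below $p^*(r)$ and $R^*+O_p(d/m)$ above it.*
- *(c) **Sharpness.** If $p^*(r/c)<p<p^*(rc)$, the linear loss has population risk below $1/2$, while some smooth admissible loss and penalty have population risk above $1/2$.*

Part (a) explains the ordering in the numerical example of Anonymous (2026). There $r=1$, $c=0.8$ and $p=0.3$, so $\beta_p\approx1.16$ lies between $rc$ and $r/c$. The reported risks are $0.459$ for the nearest-mean rule and $0.592$ for logistic regression.

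**A score fitted on the same sample restores a single threshold.** In high dimension a fitted score is misaligned, so Theorem 2 suggests that learners should disagree over an interval. For the mean classifier fitted on the sample being pruned, they do not.

**Theorem 3** (Threshold for a fitted score). *Let $v=\hat\mu/\|\hat\mu\|$, where $\hat\mu=N^{-1}\sum_{i\le N}y_ix_i$. Fix $r>0$, $L\ge1$ and $p\in(0,1)$. Let $N\to\infty$ with $d/N\to\alpha\in[0,\infty)$, and put $r_\alpha=\sqrt{r^2+\alpha}$. There is $\eta>0$ such that, for every deterministic sequence of $L$-admissible losses and positive penalties,*
$$\Pr(\hat\rho\le-\eta)\to1\quad\text{if }p<p^*(r_\alpha),\qquad \Pr(\hat\rho\ge\eta)\to1\quad\text{if }p>p^*(r_\alpha).$$

At $r=1$ the threshold falls from $0.381$ at $\alpha=0$ to $0.058$ at $\alpha=3$. The fitted score has limiting alignment $c=r/r_\alpha$. Reusing the sample thus places every learner at the lower boundary $p^*(r/c)$.

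## 5 Discussion and Conclusion

For an aligned score, the critical fraction is a property of the selection rule. No choice of admissible loss, penalty or dimension moves it. For an independent misaligned score, the learner matters exactly between $p^*(r/c)$ and $p^*(rc)$. Below the upper boundary, no smooth admissible learner has smaller population risk than the nearest-mean rule.

**Limitations.** The results concern linear learners on isotropic Gaussian mixtures, with the loss and penalty chosen independently of the sample. We do not claim that the power $\epsilon^4$ in the angle bound is optimal. Under misalignment we confine the chance crossings of logistic regression to an explicit interval, but we do not prove that it crosses only once. Theorem 3 is asymptotic and treats one fitted score.

## A Proof of Theorem 1

Constants $C$ may change from line to line. They never depend on $d$, $m$, $\tau$ or $\epsilon$, and they depend on the loss only through $L$. An event has *overwhelming probability* if it fails with probability at most $Ce^{-m/C}$. We may assume that $m$ exceeds any given constant.

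**Standard facts.** We use the following.

- (F1) The function $\lambda$ is convex and $-1<\lambda'<0$ (Sampford, 1953).
- (F2) Call a law on $\mathbb R$ *strongly log-concave* if its density is $\phi$ times a log-concave function. Such a law has variance at most one (Brascamp & Lieb, 1976). The class is closed under translation, exponential tilting and conditioning on an interval. Applying the variance bound to the tilts gives $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/2}$.
- (F3) The singular values of an $n\times j$ standard Gaussian matrix with $n\ge j$ lie within $\sqrt j+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- (F4) For $m$ i.i.d. points in $\mathbb R^n$, the empirical frequency of every half-space is within $C_0\sqrt{(n+1)/m}+t$ of its probability, except with probability $e^{-2mt^2}$. Here $C_0$ is absolute. This is the VC bound (Vershynin, 2018, Section 8.3) combined with bounded differences.

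### A.1 Dual weights

For rows $\zeta_1,\dots,\zeta_m$, the *fit* is the minimizer $\theta$ of
$$J(\theta)=\frac1m\sum_i\ell(\langle\theta,\zeta_i\rangle)+\frac\tau2\|\theta\|^2 .$$
The intercept corresponds to the column $(y_i)$. Put $M_i=\langle\theta,\zeta_i\rangle$ and $\psi_i=\psi(M_i)\ge0$. Stationarity reads
$$\sum_i\psi_i\zeta_i=m\tau\theta.\tag{4}$$
If all $\psi_i$ vanished, then $\theta=0$ and $\psi_i=\psi(0)>0$, a contradiction. So the *weights* $\omega_i=\psi_i/\sum_j\psi_j$ are well defined. With no columns they are uniform.

If $\hat w=0$ in (1), then $\hat b$ and the $\psi_i$ are determined by the selected labels. Equation (4) then forces one of finitely many nontrivial linear relations among the $Z_i$. Hence $\hat w\neq0$ almost surely.

**Lemma 1** (Sign of a coefficient). *Let $\omega$ be the weights of the fit with a column $X$ deleted. The coefficient of $X$ in the full fit has the sign of $\langle\omega,X\rangle$.*

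*Proof.* Extend the reduced fit by a zero to get $\tilde\theta$. The gradient $\nabla J(\tilde\theta)$ vanishes except in the deleted coordinate, where it is $-m^{-1}\sum_i\psi_iX_i$. If this is zero, $\tilde\theta$ is the full fit. Otherwise the full fit $\hat\theta$ satisfies $\langle\nabla J(\tilde\theta),\hat\theta-\tilde\theta\rangle\le J(\hat\theta)-J(\tilde\theta)<0$, which is the claim. □

**Lemma 2** (The weights are spread out). *Let $G$ be an $m\times D$ standard Gaussian matrix, with $D\ge0$, and let the $y_i$ be independent uniform signs. Let the $V_i$ be i.i.d. and strongly log-concave, with*
$$|\mathbb EV_1|\le1/q,\qquad\Pr(V_1\ge q)\ge q,\qquad\Pr(V_1\le-q)\ge q$$
*for some $q\in(0,1)$. Assume that $G$, $y$ and $V$ are independent. With overwhelming probability, the fit on the rows $\zeta_i=(V_i,G_i-\Delta,y_i)$ has*
$$\|\omega\|\le C/\sqrt m$$
*simultaneously for all $L$-admissible losses, all $\tau>0$ and all $\|\Delta\|\le1+\sqrt{D/m}$. The constants depend only on $q$ and $L$. The columns $V$ and $y$ may be omitted, and without $V$ the constants depend only on $L$.*

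*Proof.* By (F2) and (F3), with overwhelming probability the design matrix has operator norm at most $C\sqrt{m+D}$ for all such $\Delta$. If $\theta=0$ the weights are uniform, so assume $\theta\ne0$. Put $q_1=q\Phi(-3)/4$, and choose $\kappa\in(0,1)$ with $C_0\sqrt{2\kappa}\le q_1/2$.

*Case $D\le\kappa m$.* Here $\|\Delta\|\le2$. For fixed $\theta=(\theta_V,\theta_G,\theta_y)$ and $\Delta$, consider the independent events
$$\theta_VV_1\le-q|\theta_V|,\qquad\langle\theta_G,G_1-\Delta\rangle\le-\|\theta_G\|,\qquad\theta_yy_1=-|\theta_y|.$$
Their probabilities are at least $q$, $\Phi(-3)$ and $1/2$. Hence $\Pr(\langle\theta,\zeta_1\rangle\le-q\|\theta\|)\ge2q_1$.

The last event is a half-space in $(V_1,G_1,y_1)$. By (F4), with overwhelming probability it holds for at least $q_1m$ rows, for every $\theta$ and $\Delta$. Apply this to the fit, with $t=q\|\theta\|$. Monotonicity of $\psi$ and (2) give
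$$\sum_i\psi_i\ge q_1m\,\psi(-t),\qquad\psi_i\le L(1+|M_i|/t)\,\psi(-t).$$
Since $\|M\|\le C\sqrt m\|\theta\|$, the bound on $\|\omega\|$ follows.

*Case $D>\kappa m$.* The weight $\omega_i$ is a nonincreasing function of $M_i$. Chebyshev's sum inequality gives $\sum_i\omega_iM_i\le m^{-1}\sum_iM_i$. By (4), $\sum_i\omega_i\zeta_i$ is a positive multiple of $\theta$. Dividing by $\|\theta\|$, we obtain
$$\Big\|\sum_i\omega_i\zeta_i\Big\|\le\Big\|\frac1m\sum_i\zeta_i\Big\|\le C\sqrt{D/m}.$$
Adding back $\Delta$ gives $\|G^\top\omega\|\le C\sqrt{D/m}$.

Let $j=\lfloor\kappa'm\rfloor$, with $\kappa'>0$ small in terms of $\kappa$. Apply (F3) with $t=\sqrt D/4$, and take a union bound over at most $(em/j)^j$ supports. With overwhelming probability,
$$\tfrac12\sqrt D\|x\|\le\|G^\top x\|\le2\sqrt D\|x\|\quad\text{for all $j$-sparse }x.$$
Sort $\omega$ in decreasing order and split it into blocks $\omega^{(0)},\omega^{(1)},\dots$ of size $j$. Then $\|\omega^{(l)}\|\le\|\omega^{(l-1)}\|_1/\sqrt j$, so $\sum_{l\ge1}\|\omega^{(l)}\|\le1/\sqrt j$. It follows that $\frac12\sqrt D\|\omega^{(0)}\|\le\|G^\top\omega\|+2\sqrt{D/j}$. Therefore
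$$\|\omega\|\le2\|G^\top\omega\|/\sqrt D+5/\sqrt j\le C/\sqrt m.\qquad\square$$

**An independent column.** Suppose a column $X$ has i.i.d. strongly log-concave entries with $|\mathbb EX_1|\ge g$, where $g\in(0,1]$. Suppose also that it is independent of the other columns, and that these satisfy Lemma 2. Conditionally on them, $\langle\omega,X\rangle$ has mean $\mathbb EX_1$ and is sub-Gaussian with parameter $\|\omega\|$. Lemmas 1 and 2 give
$$\Pr\big(\text{the coefficient of $X$ does not have the sign of }\mathbb EX_1\big)\le Ce^{-mg^2/C}.\tag{5}$$

### A.2 A one-sided inequality

The next lemma replaces independence when the score is misaligned.

**Lemma 3.** *Let $W\in\mathbb R^m$ have i.i.d. coordinates with a positive, continuous, strongly log-concave density. Let $Q:\mathbb R^m\to\mathbb R$ be a function, and let $n:\mathbb R^m\to\mathbb R^m$ be measurable, with $\|n\|\le1$ and*
$$Q(x')\le Q(x)\ \Longrightarrow\ \langle n(x),x'-x\rangle\le0.\tag{6}$$
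*Let $k$ be convex and continuously differentiable with $0\le k'\le\Lambda$, where $\Lambda>0$. Then for $t>0$,*
$$\Pr\Big(\sum_in_i(W)\big(k(W_i)-\mathbb Ek(W_1)\big)\le-\Lambda t\Big)\le2e^{-t^2/4}.$$

*Proof. Step 1: linear functions.* Fix $x^0$ and let $\mathcal B=\{x:\langle n(x),x-x^0\rangle\le-t\}$. Among finitely many points of $\mathcal B$, let $x^*$ maximize $Q$. By (6), every convex combination $\bar x$ of these points satisfies $\langle n(x^*),\bar x-x^0\rangle\le-t$, so $\|\bar x-x^0\|\ge t$.

The closed convex hull of $\mathcal B$ therefore lies in a half-space at distance $t$ from $x^0$. If a random vector has mean $x^0$ and independent coordinates, each constant or strongly log-concave, then by (F2) it falls in $\mathcal B$ with probability at most $e^{-t^2/2}$.

*Step 2: truncated linear functions.* For $a\in[-\infty,\infty)$ put $\bar w(a)=\mathbb E[W_1\mid W_1>a]$ and
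$$Y_a=-\sum_in_i(W)\,(W_i-\bar w(a))\,1\{W_i>a\}.$$
Condition on the set $\{i:W_i>a\}$ and on the values of the other coordinates. Step 1, applied at the conditional mean, gives $\Pr(Y_a\ge t)\le e^{-t^2/2}$. Integrating this tail gives $\mathbb E\exp((Y_a)_+^2/4)\le2$.

*Step 3: a positive mixture.* Put
$$\bar k(a)=\mathbb E[k(W_1)\mid W_1>a],\qquad\Theta(a)=\frac{\bar k(a)-k(a)}{\bar w(a)-a}.$$
Convexity and the Lipschitz bound give $k'\le\Theta\le\Lambda$. If $H$ is the hazard rate of $W_1$, then $\bar w'=H(\bar w-a)$ and $\bar k'=H(\bar k-k)$. Hence $\bar k'=\Theta\bar w'$. Differentiating $\Theta(\bar w-a)=\bar k-k$ now gives $\Theta'(\bar w-a)=\Theta-k'\ge0$, so $\Theta$ is nondecreasing.

For fixed $x$, the function $a\mapsto\bar k(a)+\Theta(a)(x-\bar w(a))$ has derivative $\Theta'(a)(x-\bar w(a))$. It equals $k(x)$ at $a=x$. Integrating from $-\infty$ to $x$ yields
$$k(x)-\mathbb Ek(W_1)=\int_{[-\infty,\infty)}(x-\bar w(a))\,1\{x>a\}\,\nu(da),$$
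where $\nu=\Theta(-\infty)\delta_{-\infty}+\Theta'(a)\,da$ is a nonnegative measure of mass at most $\Lambda$.

The sum in the lemma is thus $-Y$, with $Y=\int Y_a\,\nu(da)$. Jensen's inequality and Step 2 give $\mathbb E\exp(Y_+^2/(4\Lambda^2))\le2$. Markov's inequality finishes the proof. □

### A.3 The sign at a fixed cutoff

The angle bound will require a softened cutoff, so we allow one here. For $z\in\mathbb R$ and $\gamma\in[0,1]$, let $P_{z,\gamma}$ be the law of $m$ i.i.d. rows $\mu+\xi$. Here $\xi$ is standard Gaussian conditioned on $\langle v,\xi\rangle+\gamma\xi_0\le z$, and $\xi_0$ is a further independent standard Gaussian. The labels are independent uniform signs. Each row has mean $\mu-\beta v$, where
$$\beta=\beta(z,\gamma)=\frac{\lambda\big(z/\sqrt{1+\gamma^2}\big)}{\sqrt{1+\gamma^2}}.$$

**Lemma 4.** *Let $|z|\le z_0$ and $g\in(0,1]$.*

- *(i) If $\beta\ge r/c+g$, then $P_{z,\gamma}(\hat\rho\ge0)\le Ce^{-mg^2/C}$.*
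- *(ii) If $\beta\le rc-g$, then $P_{z,\gamma}(\hat\rho\le0)\le Ce^{-mg^2/C}$.*

*Here $C=C(r,c,L,z_0)$. For $c=1$ it depends only on $L$.*

*Proof.* The objective is invariant under orthogonal changes of basis. If $c=1$, the column $\langle u,Z_i\rangle$ has mean $r-\beta$ and is independent of the other feature columns, which are standard Gaussian. Both claims follow from (5).

Now assume $c<1$. Let $G$ collect the $d-2$ standard Gaussian columns orthogonal to $u$ and $v$.

*Part (ii).* Write $u=cv+sv'$, with $v'$ a unit vector orthogonal to $v$. The columns $A_i=\langle v,Z_i\rangle$, $B_i=\langle v',Z_i\rangle$ and $G$ are independent. Moreover $\mathbb EA_1=rc-\beta\ge g$ and $B_1\sim\mathcal N(rs,1)$.

Both $A$ and $B$ qualify as $V$ in Lemma 2, and only the upper tail of $A$ needs an argument. Its density is at most $1/\Phi(-z_0)$, so $\mathbb E(A_1-\mathbb EA_1)_+=\frac12\mathbb E|A_1-\mathbb EA_1|\ge1/C$. Its variance is at most one, so the same expectation is at most $q+\Pr(A_1-\mathbb EA_1\ge q)^{1/2}$. Thus $\Pr(A_1\ge q)\ge q$ for a small constant $q$.

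Apply (5) to $A$ and to $B$. Both coefficients are positive with the required probability, and then $\langle\hat w,u\rangle>0$.

*Part (i).* Write $v=cu+su'$, with $u'$ a unit vector orthogonal to $u$. Put $X_i=\langle u,Z_i\rangle$, $W_i=\langle u',Z_i\rangle$ and $c_\gamma=\sqrt{c^2+\gamma^2}$.

The variable $W_1$ has mean $-s\beta\le-sr$ and density proportional to $\phi(w)\Phi((z-sw)/c_\gamma)$. It meets the conditions of Lemmas 2 and 3. Given $W_1=w$, the variable $X_1$ is strongly log-concave with mean $r-k(w)$, where
$$k(w)=\frac c{c_\gamma}\,\lambda\Big(\frac{z-sw}{c_\gamma}\Big).\tag{7}$$
By (F1), $k$ is convex and $0\le k'\le s/c$. Also $\mathbb Ek(W_1)=c\beta$.

Let $\theta$ and $\omega$ come from the fit on the rows $(W_i,G_i,y_i)$. By (5) and Lemma 2, with overwhelming probability
$$\theta_W<0\quad\text{and}\quad\|\omega\|\le C/\sqrt m.\tag{8}$$

Condition on $(G,y)$. Let $Q(W)$ be the minimum of the reduced objective subject to a nonpositive coefficient on $W$. Set $n(W)=\omega/\|\omega\|$ if $\theta_W<0$, and $n(W)=0$ otherwise.

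To verify (6), suppose $\theta_W<0$ and $Q(W')\le Q(W)$. Then $Q(W)$ is strictly smaller than the minimum with zero coefficient, and the latter does not depend on the column. So the minimizer $\theta'$ defining $Q(W')$ has $\theta'_W<0$. Its margins are $M_i'=\langle\theta',\zeta_i\rangle+\theta'_W(W_i'-W_i)$. Convexity and (4) give
$$0\ge Q(W')-Q(W)\ge-\frac1m\sum_i\psi_i(M_i'-M_i)+\tau\langle\theta,\theta'-\theta\rangle=\frac{|\theta'_W|}m\sum_i\psi_i(W_i'-W_i).$$
This proves (6).

Now decompose
$$\langle\omega,X\rangle=(r-c\beta)+\sum_i\omega_i\big(X_i-r+k(W_i)\big)-\sum_i\omega_i\big(k(W_i)-c\beta\big).$$
The first term is at most $-cg$. Given $(W,G,y)$, (F2) bounds the second term by $t\|\omega\|$, except with probability $e^{-t^2/2}$. On $\{\theta_W<0\}$, Lemma 3 bounds the last term, including its minus sign, by $(s/c)t\|\omega\|$, except with probability $2e^{-t^2/4}$.

Take $t$ to be a sufficiently small constant times $g\sqrt m$. With (8) this gives $\langle\omega,X\rangle<0$, and Lemma 1 gives $\hat\rho<0$. □

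### A.4 From the sign to the angle

Work under $P_{z,0}$ with $|z|\le z_0$ and $\lambda(z)\ge r/c+g$. We show that
$$P_{z,0}\Big(\hat\rho>-\frac{g^4}C\sqrt{\frac m{m+d}}\Big)\le Ce^{-mg^2/C}.\tag{9}$$
When $\lambda(z)\le rc-g$, the same proof gives (9) for $-\hat\rho$. If $d=1$ then $|\hat\rho|=1$ and Lemma 4 suffices, so let $d\ge2$.

The idea is that a small rotation turns a barely inverted fit into a fit that is not inverted. Lemma 4 makes the latter unlikely.

**A measure-preserving map.** Let $Z$ denote the $m\times d$ data matrix, and let $P_0$ be its standard Gaussian law. Define $\mathcal TZ$ by applying one rotation $O$ to every row. This rotation acts in the plane of $u$ and $\hat w$, and it sends $\hat w$ to $\hat w-2\langle\hat w,u\rangle u$. Then $\|O-I\|_{\rm op}=2|\hat\rho|$. The fit rotates with the data, so $\hat\rho(\mathcal TZ)=-\hat\rho(Z)$.

The map $\mathcal T$ preserves $P_0$, for each value of the labels. Indeed, $P_0$ is unchanged when an independent Haar orthogonal matrix is applied to all rows. Hence the direction $a=\hat w/\|\hat w\|$ is uniform on the sphere, and the conditional laws of $Z$ given $a$ can be chosen equivariantly. This means that any orthogonal map sending $a$ to $a'$ carries the law given $a$ to the law given $a'$. The claim follows because reflection preserves the uniform law of $a$.

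**Comparison of densities.** Let $h\in(0,1/4]$ and $\gamma=h^{3/2}$. The densities of $P_{z,0}$ and $P_{z+h,\gamma}$ with respect to $P_0$ are
$$f(Z)=\prod_i\frac{e^{\langle\mu,Z_i\rangle-r^2/2}\,1\{\langle v,Z_i-\mu\rangle\le z\}}{\Phi(z)},$$
$$\tilde f(Z)=\prod_i\frac{e^{\langle\mu,Z_i\rangle-r^2/2}\,\Phi\big((z+h-\langle v,Z_i-\mu\rangle)/\gamma\big)}{\Phi\big((z+h)/\sqrt{1+\gamma^2}\big)}.$$
By (F2) and (F3), $\|Z\|_{\rm op}\le C_1\sqrt{m+d}$ with overwhelming probability under $P_{z,0}$. Put $\eta_h=h^2\sqrt{m/(m+d)}/(2C_1)$ and
$$E=\{-\eta_h<\hat\rho<0,\ \|Z\|_{\rm op}\le C_1\sqrt{m+d},\ f(Z)>0\}.$$
On $E$, every unit vector $a$ satisfies $\sum_i\langle a,OZ_i-Z_i\rangle^2\le mh^4$. With $t_i=|\langle v,OZ_i-Z_i\rangle|$, this gives
$$\log\frac{f(Z)}{\tilde f(\mathcal TZ)}\le mrh^2+Cmh-\sum_i\log\Phi\Big(\frac{h-t_i}\gamma\Big).$$
For $x\ge1$ we have $-\log\Phi(x)\le x^{-2}$ and $-\log\Phi(-x)\le2x^2$. Use the first bound when $t_i\le h/2$ and the second when $t_i>h/2\ge\gamma$. Each index then contributes at most $4h+2t_i^2/h^3$. Hence $f(Z)\le e^{Cmh}\tilde f(\mathcal TZ)$ on $E$.

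Since $\mathcal T$ preserves $P_0$ and reverses $\hat\rho$,
$$P_{z,0}(E)\le e^{Cmh}\,P_{z+h,\gamma}(\hat\rho>0).$$
Take $h=g^2/C'$ with $C'$ large. Then $|\beta(z+h,\gamma)-\lambda(z)|\le Ch\le g/2$. Lemma 4 applies with gap $g/2$ and bound $z_0+1$, and its exponent absorbs $Cmh$. Adding the probabilities of $\{\hat\rho\ge0\}$ and of a large operator norm proves (9).

### A.5 The empirical cutoff

Let $\hat z$ be the $(m+1)$-st smallest value of $\langle v,Z_i-\mu\rangle$. Given $\hat z=z$, the selected examples in random order have law $P_{z,0}$. This follows by factoring the joint density at the order statistic. Hoeffding's inequality for binomial counts gives
$$\Pr(|\Phi(\hat z)-p|>t)\le2e^{-2Nt^2}.$$
Moreover, at $z=\Phi^{-1}(p)$,
$$-\frac{d\beta_p}{dp}=\frac{z\Phi(z)+\phi(z)}{\Phi(z)^2}=\frac{\int_{-\infty}^z\Phi}{\int_{-\infty}^z2\phi\Phi}>1,$$
because $2\phi<1$.

Take $t=\min(\epsilon,p_0)/2$. Outside the exceptional event, $|\hat z|\le|\Phi^{-1}(p_0/2)|$. Also $\lambda(\hat z)\ge r/c+\epsilon/2$ in case (a), and $\lambda(\hat z)\le rc-\epsilon/2$ in case (b). Inequality (9) with $g=\epsilon/2$ bounds the total failure probability by $Ce^{-m\epsilon^2/C}$. This proves (a) and (b).

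For (c), take $t=\epsilon/2$ and apply Lemma 4 directly. Its constant then depends only on $L$. □

## B Proof of Theorem 2

Let $z=\Phi^{-1}(p)$ and $T=\langle v,Z-\mu\rangle$. Expectations refer to the selected population. Lemma 1 holds, with the same proof, when averages are replaced by expectations.

**Comparison.** Evaluate $\psi$ and $\ell''$ at $\langle w^*,Z\rangle$. Stationarity gives $\tau w^*=\mathbb E[\psi Z]$, and $\mathbb E\psi>0$ by the argument following (4). Gaussian integration by parts on $\{T\le z\}$ gives
$$\mathbb E[\psi\,(Z-\mu)]=-\mathbb E[\ell'']\,w^*-\beta_p\,\mathbb E[\psi\mid T=z]\,v.$$
Therefore
$$(\tau+\mathbb E\ell'')\,w^*=\mathbb E[\psi]\,(\mu-\beta_\ell v),\qquad\beta_\ell=\beta_p\,\frac{\mathbb E[\psi\mid T=z]}{\mathbb E\psi}.$$

The coordinate along $v$ is independent of the others. By Lemma 1, $\langle w^*,v\rangle$ has the sign of $rc-\beta_p$. If this sign is negative, $\mathbb E[\psi\mid T=t]$ is nondecreasing in $t$, so $\beta_\ell\ge\beta_p$. If it is positive, the inequality reverses.

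For $c<1$, the cosine between $\mu-tv$ and $u$ has derivative $-rs^2t/\|\mu-tv\|^3\le0$ for $t\ge0$, as in Anonymous (2026). The nearest-mean direction corresponds to $t=\beta_p$. This proves (a).

**Risk limit.** Strong convexity gives
$$\|(\hat w,\hat b)-(w^*,0)\|\le\|\nabla J(w^*,0)\|/\tau.$$
Condition on $\hat z$, which equals $z+O_p(m^{-1/2})$. The gradient is then an average of $m$ i.i.d. vectors with second moment $O(d)$, since $\psi$ grows at most linearly.

Its conditional mean lies in $\operatorname{span}(u,v)$. This mean is a continuously differentiable function of $\hat z$ that does not depend on $d$ and vanishes at $z$. The gradient therefore has norm $O_p(\sqrt{d/m})$.

For $c=1$ and $p\ne p^*(r)$, the vector $w^*$ is a nonzero multiple of $u$ with the sign of $r-\beta_p$. Hence $\hat\rho=\pm1+O_p(d/m)$ with that sign. The risk (3) is even in $\hat b$, so the intercept also contributes $O_p(d/m)$. This proves (b).

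**Sharpness.** Here $c<1$ and $rc<\beta_p<r/c$. The linear loss gives $\tau\langle w^*,u\rangle=r-c\beta_p>0$.

For the other learner, use $u'$, $X$, $W$ and $k$ from the proof of Lemma 4, with $\gamma=0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $a>0$ and $0<\tau<s\beta_p$, define the loss through
$$\psi(t)=1+K\chi(-t-a),\qquad K=\frac{s\beta_p-\tau}{\mathbb E[W\chi(W-a)]}.$$
It is $(1+K)$-admissible and has bounded second derivative.

Since $\mathbb E[\psi(-W)W]=-\tau$, the population fit restricted to $u^\perp$ is $-u'$. By Lemma 1, $\langle w^*,u\rangle$ has the sign of
$$\mathbb E[\psi(-W)X]=r-c\beta_p+(s\beta_p-\tau)\,\frac{\mathbb E[(r-k(W))\chi(W-a)]}{\mathbb E[W\chi(W-a)]}.$$
By (7), $k(w)/w\to s/c$ as $w\to\infty$. As $a\to\infty$, the expression therefore tends to $r-\beta_p/c+\tau s/c$. This limit is negative for small $\tau$, because $\beta_p>rc$. Choosing such a $\tau$ and then a large $a$ proves (c). □

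## C Proof of Theorem 3

We treat $p<p^*(r_\alpha)$. The other case has the same proof with the signs reversed.

**Coordinates adapted to the score.** The residuals $Z_i-\hat\mu$ are independent of $\hat\mu$, and their joint law is orthogonally invariant. In a basis whose first vector is $v$, the data therefore have the law of
$$\big(\|\hat\mu\|+\xi_i-\bar\xi,\ \ G_i-\bar G\big),\qquad i\le N.$$
Here the $\xi_i\in\mathbb R$ and $G_i\in\mathbb R^{d-1}$ are independent standard Gaussians, independent of $\hat\mu$. Bars denote averages over all $N$ indices.

**An auxiliary model.** Replace $\|\hat\mu\|$ by an independent $\mathcal N(r_\alpha,1/N)$ variable. The first coordinates $A_i$ become i.i.d. $\mathcal N(r_\alpha,1)$, and selection depends only on them. This is the aligned model with signal $r_\alpha$, except that the other coordinates are shifted by $\bar G$. We check that Appendix A still applies.

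The shifted block is independent of the first column, and $\|\bar G\|\le1+\sqrt{(d-1)/m}$ with overwhelming probability. Lemma 2 is uniform over such shifts. So (5) and the aligned case of Lemma 4 hold, for both hard and softened cutoffs.

On the selected rows, the shifted columns are independent $\mathcal N(0,\Gamma)$ vectors with $\Gamma=I_m-\mathbf 1\mathbf 1^\top/N$. In Section A.4, take $P_0$ to be the law of $d$ such columns. It is invariant under a common orthogonal transformation of the rows. Since $\Gamma^{-1}=I_m+\mathbf 1\mathbf 1^\top/(N-m)$, both densities acquire the same extra factor
$$(\det\Gamma)^{1/2}\exp\Big(\frac{(\sum_{i\in S}A_i)^2}{2(N-m)}\Big).$$
On $E$ we have $|\sum_{i\in S}A_i|\le Cm$, because $d=O(m)$. The rotation changes this sum by at most $mh^2$. The logarithm of the factor thus changes by at most $Cmh^2$, and the proof of (9) goes through.

Section A.5 is unchanged. In the auxiliary model, for some $\eta_0>0$, we therefore have
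$$\hat w_1\le-\eta_0\|\hat w\|\tag{10}$$
with overwhelming probability.

**Return to the original model.** The variable $\|\hat\mu\|^2$ has mean $r^2+d/N$ and variance $O(1/N)$. Choose $a_N\to0$ with $\Pr(|\|\hat\mu\|-r_\alpha|>a_N)\to0$.

The law of $\sqrt N\|\hat\mu\|$ is a Poisson mixture of chi distributions, whose densities are uniformly bounded by Stirling's formula. So $\|\hat\mu\|$ has density at most $C\sqrt N$. Within distance $a_N$ of $r_\alpha$, this is at most $Ce^{Na_N^2/2}=e^{o(N)}$ times the $\mathcal N(r_\alpha,1/N)$ density. The exponential bound for (10) absorbs this factor. Hence $\langle\hat w,v\rangle\le-\eta_0\|\hat w\|$ with probability tending to one in the original model.

**From the score to the signal.** Let $u_\perp=u-\langle u,v\rangle v$, so that
$$\hat\rho=\langle u,v\rangle\frac{\langle\hat w,v\rangle}{\|\hat w\|}+\frac{\langle\hat w,u_\perp\rangle}{\|\hat w\|}.$$
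We have $\langle u,v\rangle\to r/r_\alpha$ in probability. The last term vanishes when $d=1$.

For $d\ge2$, the law of $\hat w$ given $\hat\mu$ is invariant under orthogonal maps fixing $v$. Also $\|u_\perp\|\le\|\hat\mu-\mu\|/r$. The last term thus has second moment at most
$$\frac{\mathbb E\|u_\perp\|^2}{d-1}\le\frac2{Nr^2}.$$
The theorem follows with $\eta=\eta_0r/(2r_\alpha)$. □

## D Proofs of Remarks 1 and 2

**Sample size.** Let $c=1$, $\epsilon\le p^*(r)/4$ and $p=p^*(r)-\epsilon$. Put $r'=\beta_{p-\epsilon}$, so that $0<r'-r\le C_r\epsilon$. Once $m\ge C(L)\epsilon^{-2}$, Theorem 1(c) gives $\Pr(\hat\rho>0)\ge1/2$ under signal $r'$. The laws of the full sample under $r$ and $r'$ differ by a Gaussian shift of length $(r'-r)\sqrt N$. By the Neyman–Pearson lemma, the same event has probability at least $\Phi(-C_r\epsilon\sqrt N)$ under signal $r$.

**Size of the angle.** Since $|\hat\rho|\le1$, only $d\ge9m+2$ needs consideration. By (4), $\hat w=Z^\top a$ for some $a\in\mathbb R^m$. Let $G$ consist of $d-2$ Gaussian columns orthogonal to $u$ and $v$. By (F2) and (F3), with overwhelming probability,
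$$|\langle\hat w,u\rangle|\le\|Zu\|\|a\|\le C\sqrt m\|a\|,\qquad\|\hat w\|\ge\|G^\top a\|\ge\tfrac13\sqrt{d-2}\,\|a\|.$$
Hence $|\hat\rho|\le C\sqrt{m/d}$.

**Least squares.** Let $c=1$ and $d=m$, with no intercept or penalty. The solution satisfies $Z\hat w=\mathbf 1$. Let $n$ be a randomly signed unit normal to the $m-1$ noise columns. It is uniform on the sphere and independent of the signal column $X$, and
$$\langle\hat w,u\rangle\langle n,X\rangle=\langle n,\mathbf 1\rangle.$$
Given $X$, the inversion probability is therefore the angle between $X$ and $\mathbf 1$ divided by $\pi$. This converges to $\pi^{-1}\arccos\big(\mathbb EX_1/\sqrt{\mathbb EX_1^2}\big)$, with moments taken in the selected population. The limit lies strictly between $0$ and $1$ for every $p$.

**Support vector machines.** The hinge loss is a uniform limit of $1$-admissible Huberized hinge losses, and the minimizers converge by strong convexity. The sets $\{w:\pm\langle w,u\rangle\ge\eta\|w\|\}$ are closed, so the probability bounds pass to the limit. The hinge solution is almost surely nonzero because the loss has derivative $-1$ at zero.

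For part (c), take $\eta=0$. The event $\hat\rho=0$ is null under $P_0$ by rotational invariance, and hence under $P_{z,0}$.

On a separable sample, the hinge solution equals the hard-margin solution for all small $\tau$. Fatou's lemma then bounds by $\delta$ the probability that the sample is separable and the hard-margin conclusion fails.

**Nearest mean and unrestricted growth.** Let $m_\pm$ be the selected class counts. The signal coordinate of the difference of class means is $2\langle\omega,X\rangle$, with $\omega_i=1/(2m_{y_i})$. These weights depend only on the labels. With overwhelming probability both counts exceed $m/4$, and then $\|\omega\|\le2/\sqrt m$. So (5) and Section A.5 give part (c).

Finally, condition (2) enters the proof of Theorem 1 only in the first case of Lemma 2. The second case works for any fixed $\kappa>0$. This proves the last claim of Remark 2. □
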